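# Sharp lower-tail bounds for nonnegative U-statistics with random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far Maurer's lower-tail inequality for incomplete U-statistics can be improved by using the true variance. Let the kernel be symmetric, nonnegative and square-integrable, with order $m$ and mean $\theta$. Suppose that $M\ge\max\{3,(n/m)^2\}$ subsamples are drawn at random from $n$ observations. Then, up to absolute constants, the lower tail obeys Bernstein's inequality with the true variance and the scale $\theta\min\{1,\frac mn\min\{m,\ln M\}\}$. An example shows that for large $m$ and $M$ no scale of smaller order is possible. For the complete statistic we also find, up to constants in the exponent, the largest probability of the value zero that is compatible with a relative variance $v\in[2m/n,1/2]$. When $m^2\ge n\ln(1/v)$, this probability is a power of $v$, as in Chebyshev's inequality.

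## 1 Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be independent observations with law $\mu$ on a space $\mathcal X$. Let $K:\mathcal X^m\to[0,\infty)$ be a symmetric, square-integrable kernel with mean $\theta>0$. For an $m$-element set $W\subset[n]$, write $K(\mathbf X^W)$ for the value of $K$ on the corresponding subsample. A *design* $\mathbf W=(W_1,\dots,W_M)$ of such sets defines the incomplete U-statistic [2]
$$U_{\mathbf W}=\frac1M\sum_{i=1}^MK(\mathbf X^{W_i}).$$
If the $W_i$ are independent, uniformly distributed and independent of $\mathbf X$, we denote it by $U_M$. The complete statistic, which averages over all $W$, is $U=U_\infty$.

To control the lower tail of a mean of nonnegative variables one needs no upper bound on them. For $m=1$ the one-sided Bernstein inequality gives, with probability at least $1-e^{-L}$,
$$\theta-U\le\sqrt{2L\operatorname{Var}U}+\frac{\theta L}{3n}.$$
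The second term involves only the mean. This matters for kernels that detect rare configurations, whose supremum is far larger than $\theta$.

Maurer [15] proved a lower-tail bound for nonnegative kernels of any order. For balanced designs it contains the factor $m^2/n$, and it does not use the variance. It is known that $m^2/n$ can be replaced there by $m/n$. One might therefore expect the inequality above to hold for order $m$, with the true variance and with $\theta Lm/n$ as its second term.

We show that this is false, and we find the correct term. For large $m$ and $M$ with $M\ge(n/m)^2$, the factor $m/n$ has to be multiplied by $\min\{m,\ln M\}$ (and capped at $1$), and this suffices. Thus Maurer's $m^2/n$ is the right order for the complete statistic. At his computational budget $M=n^2$ it can be lowered to $(m/n)\ln n$, and no further if $m\ge\ln n$. For the complete statistic we also determine how small the probability of $U=0$ must be when the relative variance lies between $2m/n$ and $1/2$.

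Section 2 fixes notation and reviews earlier work. The results are in Section 3 and the proofs in Section 4.

## 2 Preliminaries

Throughout, $1\le m<n$, all kernels are symmetric, nonnegative and square-integrable, and
$$A=m^2/n,\qquad C=m/n .$$
These are the values of the design coefficients $A$ and $C$ of [15] for the complete design. The letter $c$ denotes positive absolute constants, and $\lesssim$ denotes inequality up to such a constant. We write $\mu f=\int f\,d\mu$, and $\operatorname{av}_W$ for the average over $m$-element sets. For $M=\infty$ we put $1/M=0$ and $\ln M=\infty$.

By Hoeffding's decomposition [5] there are numbers $\zeta_s\ge0$ such that two kernel evaluations sharing $t$ observations have covariance
$$\sigma_t^2=\operatorname{Var}\mathbb E[K\mid X_1,\dots,X_t]=\sum_{s=1}^t\binom ts\zeta_s .$$
Let $T=|W\cap W'|$ for independent uniform $m$-subsets $W,W'$ of $[n]$. Then
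$$\mathbb E\binom Ts=\binom ms^2\Big/\binom ns\le C^s\binom ms\le\frac{A^s}{s!},\tag{1}$$
and so, for $x\ge0$,
$$\mathbb E(1+x)^T\le e^{Ax},\qquad \mathbb E\,T(1+x)^{T-1}\le Ae^{Ax}.\tag{2}$$
The complete statistic on $N\ge m$ observations has variance
$$v_N=\sum_{s=1}^m\zeta_s\binom ms^2\Big/\binom Ns.\tag{3}$$
In particular $\operatorname{Var}U=\mathbb E\sigma_T^2\le C\operatorname{Var}K$. Conditioning on $\mathbf X$ gives
$$\operatorname{Var}U_M=(1-1/M)\operatorname{Var}U+\operatorname{Var}K/M.\tag{4}$$
Finally, if $\nu\ll\mu$ and $\mathcal E\subset\mathcal X^n$, the Cauchy–Schwarz inequality gives
$$\mu^n(\mathcal E)\ge\nu^n(\mathcal E)^2\,\big(\mu(d\nu/d\mu)^2\big)^{-n}.\tag{5}$$

### 2.1 A brief history

For a fixed design let $C(\mathbf W)=\max_j|\{i:j\in W_i\}|/M$. Our starting point is the following result, which does not need symmetry of the kernel.

**Theorem 2.1** ([15, Theorem 3.6]). *If $K$ has values in $[0,1]$, then for every design and $t>0$*
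$$\Pr\{\theta-U_{\mathbf W}>t\}\le\exp\left(\frac{-t^2}{8mC(\mathbf W)\,\theta}\right).$$

Finner's generalization of Hölder's inequality [3] replaces the denominator by $2C(\mathbf W)\mathbb EK^2$. See [4] for indicator variables, [6] for the averaging argument in the complete case, and [14] for $m=1$. The factor $m$ is thus superfluous in Theorem 2.1. However, $C(\mathbf W)\mathbb EK^2$ can exceed the variance of the statistic by an arbitrarily large factor. The recent bounds of Ke [10] for arbitrary designs likewise use the variance of a single evaluation.

Inequalities with the correct leading variance are given in [15] and, for complete statistics of growing order, by Minsker [16] and by Ritzwoller and Syrgkanis [18]. Their remainders depend on the size or smoothness of the kernel. In [18], for example, the remainder has order $\|K\|_{\psi_1}(m/n)\ln^2n$ with probability $1-O(1/n)$, provided $m\ln n\le cn$.

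Closest to our subject are Janson's inequality for weighted sums of increasing events [7, 17] and Suen's inequality for general events [9]. They use the uncentered second moments of overlapping pairs. For $U$ these add up to
$$\operatorname{Var}U+\theta^2\Pr\{T>0\},$$
where $\Pr\{T>0\}$ has order $\min\{1,A\}$. For $A\le1$ a bound with this variance proxy contains a deviation $\theta\sqrt{AL}$, however small the variance is. Its exponent is at most of order $1/A$. Janson [8] showed that counts of large subgraphs can fluctuate much less when the number of edges is fixed. In our setting the sample size is fixed, and the question is how much of the term $\theta^2\Pr\{T>0\}$ can be removed.

## 3 Results

For $3\le M\le\infty$ define
$$b=b(n,m,M)=\min\Big\{1,\ \frac mn\min\{m,\ln M\}\Big\}.$$
We begin with the lower bound. It holds no matter how large a constant is allowed in front of the variance term.

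**Theorem 3.1.** *For every $c_1\ge1$ there are $c_2>0$ and $m_0\ge3$ with the following property. If $m\ge m_0$ and $\max\{m_0,(n/m)^2\}\le M\le\infty$, then there are a law $\mu$, a symmetric kernel with values in $[0,1]$ and a number $L\ge1$ such that*
$$\Pr\Big\{\theta-U_M>c_1\sqrt{L\operatorname{Var}U_M}+c_2\,\theta\,bL\Big\}>e^{-L}.$$

The next theorem shows that this is the exact order.

**Theorem 3.2.** *There is an absolute constant $c$ such that, for every symmetric, nonnegative, square-integrable kernel, all $3\le M\le\infty$ and all $L\ge1$, with probability at least $1-e^{-L}$ in the sample and the design,*
$$\theta-U_M\le c\sqrt{L\big(\operatorname{Var}U_M+\theta^2/M\big)}+c\,\theta\,bL .$$
*If $M\ge(n/m)^2$, the term $\theta^2/M$ may be omitted.*

**Remarks.**

1. For the complete statistic with $A\le1$ the second term is of order $\theta AL$. In the nontrivial range $AL<1$ this improves on the term $\theta\sqrt{AL}$ of Section 2.1. For $M=n^2$ the second term is at most of order $\theta L(m/n)\ln n$.

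2. The optimal scale grows with the budget because a larger budget permits more concentrated kernels at the same variance. For a given kernel, the complete statistic with $n\ge2m$ also satisfies, with probability at least $1-e^{-L}$,
$$\theta-U\lesssim\sqrt{L\operatorname{Var}U}+\theta L\,\frac mn\ln\frac{n^2\,\mathbb EK^2}{m^2\theta^2}.\tag{6}$$
Here the size of the kernel enters only through a logarithm.

3. For finite $M$, the proof shows that Theorem 3.1 also holds for at least half of all fixed designs of length $M$, each with its own variance. Theorem 3.2 is proved only for random and complete designs. We do not know whether it has an analogue for every fixed design, and we have not optimized its constant.

Theorem 3.2 gives no information once $bL\ge1$. For the extreme event $U=0$ we can describe what happens beyond this point. Define
$$p(n,m,v)=\sup\big\{\Pr\{U=0\}:\ \theta>0,\ \operatorname{Var}U\le v\theta^2\big\},$$
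where the supremum is over all laws and all symmetric nonnegative kernels of order $m$. The second moment method gives $p\le v$.

**Theorem 3.3.** *Let $2m/n\le v\le1/2$ and*
$$\Phi=\min\left\{\frac1v,\ \ \ln\frac1v+\frac n{m^2}\ln^2\Big(2+\frac{m^2}{nv}\Big)\right\}.$$
*There are absolute constants $c,c'>0$ such that*
$$e^{-c'\Phi}\le p(n,m,v)\le e^{-c\Phi}.$$
*The lower bound is achieved by kernels with values in $[0,1]$.*

There are three regimes. For $v\ge A$ the exponent has order $1/v$, as in Janson's inequality. For $v<A\le1$ it has order $A^{-1}\ln^2(2+A/v)$, which exceeds Janson's $1/A$ by a squared logarithm. For $A\ge\ln(1/v)$ it has order $\ln(1/v)$, so Chebyshev's inequality is optimal up to a constant in the exponent.

For example, let $n$ be large and $m=\lceil\sqrt{n\ln n}\rceil$. Then a statistic with relative variance at most $2m/n$ can vanish with probability $n^{-c}$. Bernstein's inequality with scale $\theta m/n$ would give $\exp(-c\sqrt{n/\ln n})$.

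## 4 Proofs

All statements are invariant under multiplication of $K$ by a positive number. In the examples it therefore suffices to construct bounded kernels, and in the upper bounds we assume $\theta=1$.

### 4.1 The lower bound on the scale

The kernel is a sum of two parts whose linear responses to the sample cancel. The smaller part needs a rare observation. If no such observation occurs, the response of the larger part is left uncancelled.

*Proof of Theorem 3.1.* Put $k=80c_1$, $m_0=\lceil(32k^6)^4\rceil$ and
$$d=\min\Big\{m,\frac{\ln M}8,\frac1{k^2C}\Big\},\qquad \tau=\sqrt{\frac dm},\qquad \varepsilon=\frac3k,\qquad q=\frac{k^2}{dm},\qquad L=4nq .$$
Then $\tau\le1$ and $\tau^2A=dC\le k^{-2}$. Also $q\le1/2$, because $dm\ge m/k^2$, and $nq=k^2/(dC)\ge1$.

An observation is a pair $(y,z)$ of independent variables, with $y$ uniform on $\{-1,1\}$ and $z$ Bernoulli with mean $q$. Let
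$$K=\prod_{j=1}^m(1-\varepsilon\tau y_j)+\frac{\varepsilon}{mq}\Big(\sum_{j=1}^mz_j\Big)\prod_{j=1}^m(1+\tau y_j).$$
This kernel is nonnegative, and $\theta=1+\varepsilon$.

*The variance.* Multiplying out gives
$$\begin{aligned}\sigma_t^2&=(1+\varepsilon^2\tau^2)^t+2\varepsilon(1-\varepsilon\tau^2)^t+\varepsilon^2(1+\tau^2)^t\Big(1+\frac{t(1-q)}{m^2q}\Big)-\theta^2\\&=\sum_{s\ge1}\binom ts\tau^{2s}\big(\varepsilon+(-\varepsilon)^s\big)^2+\varepsilon^2\,\frac{t(1-q)}{m^2q}(1+\tau^2)^t .\end{aligned}$$
The term $s=1$ vanishes. By (1) and (2),
$$\operatorname{Var}U\le4\varepsilon^2(dC)^2+\frac{6\varepsilon^2}{nq},\qquad\text{so}\qquad nq\operatorname{Var}U\le10\varepsilon^2=\frac{90}{k^2}.$$
Further, $\mathbb EK^2\le2e^d(2+d/k^2)\le4e^{2d}$. If $M$ is finite, then $e^{2d}\le M^{1/4}$, and $n/m\le\sqrt M$ gives $nq\le8k^4\sqrt M$. Hence
$$nq\,\mathbb EK^2/M\le32k^4M^{-1/4}\le k^{-2}.$$
By (4), $L\operatorname{Var}U_M\le364/k^2$, and therefore $c_1\sqrt{L\operatorname{Var}U_M}\le1/4\le\theta/4$.

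*The scale term.* Since $dC\ge b/k^2$, we have $bL\le4k^4$. With $c_2=1/(16k^4)$ this gives $c_2\theta bL\le\theta/4$.

*The tail.* Let $\nu$ be the law under which $z=0$ and $y$ has mean $\sqrt q$. Since $m\tau\sqrt q=k$, the mean of $K$ under $\nu^m$ is
$$(1-\varepsilon\tau\sqrt q)^m\le e^{-3}.$$
For every design, Markov's inequality now gives $\nu^n\{U_{\mathbf W}\le1/2\}\ge0.9$. Moreover
$$\mu(d\nu/d\mu)^2=\frac{1+q}{1-q}\le e^{3q}.$$
By (5), every design satisfies
$$\Pr\{\theta-U_{\mathbf W}>\theta/2\}\ge0.81\,e^{-3nq}>e^{-L}.\tag{7}$$
Averaging over the design, or taking the complete design, finishes the proof. ∎

For Remark 3, note that $\operatorname{Var}U_M$ is the average of $\operatorname{Var}U_{\mathbf W}$ over all designs. At least half of them have variance at most $2\operatorname{Var}U_M$, and (7) holds for each. Apply the construction with $\sqrt2c_1$ in place of $c_1$.

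### 4.2 A coupling

Both upper bounds study the sample conditioned on the unfavorable event, as in the entropy approach to lower tails [11]. We couple it to an independent sample one coordinate at a time, following Marton [13], and add a rejection step. Weighting by the kernel is a form of the size-biasing used in [12].

Let $\mathcal E\subset\mathcal X^n$ satisfy $\mu^n(\mathcal E)\ge e^{-L}$ with $L\ge1$. In Sections 4.2–4.4, the coupled vector $\mathbf X$ has law $\mu^n(\cdot\mid\mathcal E)$, while $\mathbb EK$, $\mathbb EK^2$ and all kernel variances still refer to $\mu$. Let $\varphi_j$ be the conditional $\mu$-density of $X_j$ given $X_1,\dots,X_{j-1}$, and put
$$h_j=\mu(\sqrt{\varphi_j}-1)^2,\qquad H=\sum_{j=1}^nh_j .$$

**Lemma 4.1.** *$\mathbb Ee^{H/2}\le e^{L/2}$. In particular $\mathbb EH\le L$ and $\|H\|_4\lesssim L$.*

*Proof.* Given the earlier coordinates, $\varphi_j(X_j)^{-1/2}$ has mean $\mu\sqrt{\varphi_j}=1-h_j/2\le e^{-h_j/2}$. So $e^{H/2}\prod_j\varphi_j(X_j)^{-1/2}$ has mean at most $1$. Almost surely $\prod_j\varphi_j(X_j)=1/\mu^n(\mathcal E)\le e^L$. The other claims follow from Jensen's inequality and from $\Pr\{H>L+t\}\le e^{-t/2}$. ∎

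Fix $\alpha\in(0,1]$. Take independent variables $Y_j\sim\mu$, $a_j\sim\text{Bernoulli}(\alpha)$ and $V_j$ uniform on $[0,1]$. At step $j$ set
$$\kappa_j=(1-\varphi_j/\alpha)_+,\qquad g_j=a_j\mathbf 1\{V_j>\kappa_j(Y_j)\}.$$
If $g_j=1$, put $X_j=Y_j$. Otherwise draw $X_j$ afresh from the density proportional to $(\varphi_j-\alpha)_+$.

Given all earlier steps, the first case contributes the density $\min\{\alpha,\varphi_j\}$ to $X_j$ and the second contributes $(\varphi_j-\alpha)_+$. So $\mathbf X$ has the required law. The joint law factorizes over the steps. Hence, given $\mathbf X$, the pairs $(a_j,g_j)$ are independent, and
$$\Pr\{g_j=1\mid\mathbf X\}=\alpha/\hat\varphi_j(X_j),\qquad\text{where }\hat\varphi_j=\max\{\alpha,\varphi_j\}.\tag{8}$$

The variance of the statistic enters through the next lemma.

**Lemma 4.2.** *Let $Y_1,\dots,Y_N$ be independent with law $\mu$ and adapted to a filtration $(\mathcal G_j)$, with $(Y_{j+1},\dots,Y_N)$ independent of $\mathcal G_j$. Let $f_j$ be bounded, $\mathcal G_{j-1}$-measurable random functions on $\mathcal X$. If $\theta=1$ and $N\ge m$, then*
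$$\Big|\mathbb E\operatorname{av}_{W\subset[N]}K(\mathbf Y^W)\sum_{j\in W}f_j(Y_j)\Big|\le\frac{2m}N\sqrt{1+v_N}\,\Big\|\sum_j|\mu f_j|\Big\|_2+\Big(v_N\,\mathbb E\sum_j\operatorname{Var}_\mu f_j\Big)^{1/2}.$$

*Proof.* Write $f_j(Y_j)=\mu f_j+\Delta_j$. The $\Delta_j$ are martingale differences, and $\mathbb EK(\mathbf Y^W)\Delta_j=0$ if $j\notin W$. Their total contribution is therefore
$$\mathbb E\Big[\big(\operatorname{av}_WK(\mathbf Y^W)-1\big)\sum_j\Delta_j\Big].$$
By Cauchy–Schwarz this is bounded by the second term.

For $l<N$ let $Z_l$ be the conditional expectation, given $Y_1,\dots,Y_l$, of the average of $K(\mathbf Y^W)$ over the sets $W$ that contain $N$. Exchanging the indices $j$ and $N$ shows that
$$\operatorname{av}_W\mathbf 1\{j\in W\}\,\mathbb E[K(\mathbf Y^W)\mid\mathcal G_{j-1}]=\frac mN Z_{j-1}.$$
The last element $Z_{N-1}$ of this martingale is a complete U-statistic of order $m-1$ on $N-1$ points, with mean $1$ and variance
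$$\sum_{s<m}\zeta_s\binom{m-1}s^2\Big/\binom{N-1}s\le v_N .$$
Doob's inequality gives $\|\max_lZ_l\|_2\le2\sqrt{1+v_N}$. By Cauchy–Schwarz, the contribution of the $\mu f_j$ is bounded by the first term. ∎

### 4.3 Random design

Write $U^{K'}$ for the complete statistic of a kernel $K'$. The following proposition bounds it for every $K'\le K$, using only the variance associated with $K$.

**Proposition 4.3.** *Let $\theta=1$, let $d,L\ge1$ satisfy $dCL\le1/16$, and let $\mu^n(\mathcal E)\ge e^{-L}$. Put $e_d=e^{-d}\mathbb EK^2$ if $d<m$ and $e_d=0$ otherwise. Then every symmetric $K'$ with $0\le K'\le K$ satisfies*
$$\mathbb E[U^{K'}\mid\mathcal E]\ge1-2(1-\mathbb EK')-c\Big(\sqrt{L(v_n+e_d)}+dCL\Big).$$

*Proof.* Use the coupling with $\alpha=e^{-1/d}$. Let $J=\{j:a_j=1\}$ and $N=|J|$, and define
$$\omega=\operatorname{av}_W\prod_{j\in W}\frac{a_j}\alpha=\binom Nm\Big/\Big(\alpha^m\binom nm\Big).$$
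Let $\tilde{\mathbb E}$ denote expectation with density $\omega$. This changes the law of $\mathbf a=(a_j)$ but not the conditional law given $\mathbf a$. Under $\tilde{\mathbb E}$ we have $N\sim m+\operatorname{Bin}(n-m,\alpha)$. For variables $Z_W$ indexed by the sets $W$, put
$$Q[Z]=\operatorname{av}_W\mathbb E\Big[K(\mathbf Y^W)Z_W\prod_{j\in W}\frac{a_j}\alpha\Big]=\tilde{\mathbb E}\operatorname{av}_{W\subset J}K(\mathbf Y^W)Z_W .$$
Then $Q[1]=1$.

*Step 1: linearization.* Let $\xi_j$ be $\ln\varphi_j$ truncated to $[-1/d,1/d]$, so that $e^{\xi_j}\le\hat\varphi_j$. Define
$$S_W=\sum_{j\in W}\xi_j(Y_j),\qquad D_W=\sum_{j\in W}\mathbf 1\{V_j\le\kappa_j(Y_j)\},\qquad u_W=\frac{K'}{K}(\mathbf Y^W)\,\mathbf 1\{D_W=0\},$$
with $0/0=1$. By (8),
$$\mathbb E[U^{K'}\mid\mathcal E]=\operatorname{av}_W\mathbb E\Big[K'(\mathbf X^W)\prod_{j\in W}\frac{g_j\hat\varphi_j(X_j)}\alpha\Big]\ge Q[ue^S].$$
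For $0\le u\le1$ we have
$$ue^S\ge u(1+S)\ge1+S-2(1-u)-(S-1)_+ .$$
Since $1-u\le1-K'/K+D$, it follows that
$$\mathbb E[U^{K'}\mid\mathcal E]\ge1-2(1-\mathbb EK')+Q[S]-2Q[D]-Q[(S-1)_+].\tag{9}$$
Integrating out $V_j$ shows that $Q[D]=Q[\sum_{j\in W}\kappa_j(Y_j)]$.

*Step 2: pointwise estimates.* With $r=|\sqrt{\varphi_j}-1|$ we have $|\xi_j|\le3r$ and $\kappa_j\le2r$.

- Where $|\ln\varphi_j|\le1/d$, we have $\kappa_j=0$ and $|\xi_j-(\varphi_j-1)|\le\xi_j^2\le9r^2$.
- Elsewhere $1/d=|\xi_j|\le3r$. Hence $\kappa_j\le6dr^2$ and $|\xi_j-(\varphi_j-1)|\le5r+r^2\le16dr^2$.

Since $\mu(\varphi_j-1)=0$, each of the choices $f_j=\xi_j$, $f_j=\kappa_j$ and $f_j\equiv dh_j$ satisfies
$$|\mu f_j|\le16dh_j,\qquad\operatorname{Var}_\mu f_j\le9h_j.\tag{10}$$

*Step 3: the effect of $\omega$ on $H$.* We claim that
$$\tilde{\mathbb E}H^2\lesssim L^2.\tag{11}$$
Let $\psi_j=\Pr\{a_j=1\mid\mathbf X\}/\alpha$. Given the earlier steps and $g_j=0$, the variables $X_j$ and $a_j$ are independent. So by (8)
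$$\psi_j=\frac{1-\beta_j}\alpha+\frac{\beta_j}{\hat\varphi_j(X_j)},\qquad\beta_j=\frac{1-\alpha}{\mu(\varphi_j-\alpha)_+}\in[0,1].$$
We have $0\le\psi_j\le e$. Given $X_1,\dots,X_{j-1}$, the variable $\psi_j$ has mean $1$ and variance at most
$$\mu\big[\varphi_j(1/\hat\varphi_j-1)^2\big]\le\mu\big[(\hat\varphi_j-1)^2/\hat\varphi_j\big]\le(1+\sqrt e)^2h_j\le8h_j .$$
Put $\Sigma=\sum_j(\psi_j-1)$. Using $C\le1/16$ and $e^x\le1+x+x^2$ for $x\le1$, successive conditioning gives
$$\mathbb E\exp(4C\Sigma-128C^2H)\le1 .$$
By Maclaurin's inequality,
$$F:=\mathbb E[\omega\mid\mathbf X]=\operatorname{av}_W\prod_{j\in W}\psi_j\le(1+\Sigma/n)^m\le e^{C\Sigma}.$$
Cauchy–Schwarz, Jensen's inequality and Lemma 4.1 now yield
$$\mathbb EF^2\le\big(\mathbb Ee^{128C^2H}\big)^{1/2}\le e^{64C^2L}\le2 .$$
Thus $\tilde{\mathbb E}H^2=\mathbb EFH^2\le\|F\|_2\|H\|_4^2\lesssim L^2$, which is (11).

*Step 4: the effect of $\omega$ on the variance.* Let $0\le s\le m$. Under $\tilde{\mathbb E}$, the variable $N$ stochastically dominates $s+B$, where $B\sim\operatorname{Bin}(n-s,\alpha)$. Using $6N^2\ge(N+1)(N+2)$, we get
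$$\tilde{\mathbb E}\,\frac{n^2\binom ns}{N^2\binom Ns}\le6\,\mathbb E\,\frac{\binom{n+2}{s+2}}{\binom{s+2+B}{s+2}}=6\sum_{i=0}^{n-s}\binom{n+2}{s+2+i}\alpha^i(1-\alpha)^{n-s-i}\le6\alpha^{-s-2}.$$
By (3) it follows that $\tilde{\mathbb E}(n/N)^2\lesssim1$ and
$$\tilde{\mathbb E}\,v_N\le\tilde{\mathbb E}\,(n/N)^2v_N\lesssim\sum_{s=1}^me^{s/d}\zeta_s\binom ms^2\Big/\binom ns\le ev_n+e_d.\tag{12}$$
For the last inequality, the terms with $s\le d$ sum to at most $ev_n$. By (1) and $C\le e^{-2}$, a term with $s>d$ is at most $e^{-d}\binom ms\zeta_s$, and $\sum_s\binom ms\zeta_s\le\mathbb EK^2$.

Now condition on $\mathbf a$ and apply Lemma 4.2 to $(Y_j)_{j\in J}$, using the filtration that contains all steps before the next index in $J$. Average with $\tilde{\mathbb E}$ and use Cauchy–Schwarz together with (10)–(12). For each of the three choices of $f_j$ we obtain
$$\begin{aligned}\Big|Q\Big[\sum_{j\in W}f_j(Y_j)\Big]\Big|&\lesssim dCL\sqrt{1+v_n+e_d}+\sqrt{L(v_n+e_d)}\\&\lesssim dCL+\sqrt{L(v_n+e_d)}.\end{aligned}\tag{13}$$
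This bounds $Q[S]$ and $Q[D]$.

*Step 5: the last term of (9).* If $d\ge m$, then $S_W\le1$ and this term is zero. Otherwise put
$$Z_W=S_W-25\sum_{j\in W}dh_j .$$
By Step 2,
$$\mu e^{d\xi_j}\le1+d\mu\xi_j+d^2\mu\xi_j^2\le e^{25d^2h_j},$$
so $\mathbb E[e^{dZ_W}\mid\mathbf a]\le1$. Since $(Z-1)_+^2\le2e^{-d}e^{dZ}$, Cauchy–Schwarz gives $Q[(Z-1)_+]\le\sqrt{2e_d}$. Finally,
$$(S_W-1)_+\le(Z_W-1)_++25\sum_{j\in W}dh_j,$$
and the last sum is covered by (13). Substitution in (9) proves the proposition. ∎

In the next proof $\mathbf X$ again has law $\mu^n$.

*Proof of Theorem 3.2.* Let $\theta=1$ and $d=\min\{m,\ln M\}$, so that $e_d\le\mathbb EK^2/M$. If $dCL>1/32$, then $bL>1/32$, and the claim follows from $U_M\ge0$. So assume $dCL\le1/32$, which gives $b=dC$.

Apply Proposition 4.3 with $2L$ in place of $L$. It shows that, outside an event of probability at most $e^{-2L}$,
$$U^{K'}\ge1-2(1-\mathbb EK')-c\Big(\sqrt{L(v_n+\mathbb EK^2/M)}+bL\Big).\tag{14}$$
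Indeed, if the event on which (14) fails had larger probability, conditioning on it would contradict the proposition. For $M=\infty$ take $K'=K$, and we are done.

For finite $M$ take
$$s=\sqrt{\frac L{M\,\mathbb EK^2}},\qquad K'=\frac{1-e^{-sK}}s .$$
Then $0\le K'\le K$ and $2(1-\mathbb EK')\le s\mathbb EK^2=\sqrt{L\mathbb EK^2/M}$. Moreover
$$\mathbb E[e^{-sMU_M}\mid\mathbf X]=(1-sU^{K'})^M\le e^{-sMU^{K'}}.$$
By Markov's inequality, outside an event of probability at most $e^{-2L}$,
$$U_M\ge U^{K'}-\frac{2L}{sM}=U^{K'}-2\sqrt{L\,\mathbb EK^2/M}.$$
Combine this with (14). We have $2e^{-2L}\le e^{-L}$, and (4) gives $v_n+\mathbb EK^2/M\le\frac32(\operatorname{Var}U_M+1/M)$. This proves the inequality. If $M\ge(n/m)^2$, then $\sqrt{L/M}\le CL\le bL$, which proves the last assertion. ∎

Inequality (6) follows in the same way, with $K'=K$ and $d=\ln(\mathbb EK^2/C^2)$, for which $e_d\le C^2$.

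### 4.4 The probability of zero: upper bound

Here we compensate for each lost observation by increasing the weight of the surviving subsamples. A subsample is abandoned when its accumulated probability of loss reaches a threshold.

**Proposition 4.4.** *Let $\theta=1$ and $\operatorname{Var}U\le v\le1$. If $\Pr\{U=0\}\ge e^{-L}$ with $L\ge1$, then*
$$1\lesssim(1+A)\,e^{20\sqrt{AL}}\big(\sqrt{Lv}+CL\big).$$

*Proof.* Use the coupling with $\mathcal E=\{U=0\}$ and $\alpha=1$. Then $\kappa_j=(1-\varphi_j)_+$ and $\mu\kappa_j^2\le4h_j$. Put
$$k=1+10\sqrt{AL},\qquad x=\frac1{1+A},\qquad \kappa_j^*=\kappa_j\mathbf 1\Big\{\kappa_j>\frac1{2+A}\Big\},$$
and write $\gamma_j=\kappa_j(Y_j)$ and $\gamma_j^*=\kappa_j^*(Y_j)$. Let $z_j=g_j/(1-\gamma_j)$ if $\gamma_j^*=0$, and $z_j=g_j$ otherwise.

Let $\mathcal H_j$ be generated by the whole of $\mathbf Y$ and the first $j$ steps. Then $\gamma_j$ is $\mathcal H_{j-1}$-measurable, and
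$$\mathbb E[z_j\mid\mathcal H_{j-1}]=1-\gamma_j^*,\qquad\mathbb E[z_j^2\mid\mathcal H_{j-1}]\le1+x,\qquad z_j\le e^{2\gamma_j}.\tag{15}$$
For a set $W$, let $Z_j$ be the product of the $z_l$ and $S_j$ the sum of the $\gamma_l$, both over $l\in W\cap[j]$. Define
$$\Psi_j^W=Z_j(1-S_j/k)_+,\qquad R_j^W=Z_j\mathbf 1\{S_j<k\}\le e^{2k}.$$
We have $\Psi_0^W=1$. If $\Psi_n^W>0$, then $\mathbf Y^W=\mathbf X^W$, so $K(\mathbf Y^W)=0$ almost surely. For $j\in W$, (15) gives
$$\mathbb E[\Psi_{j-1}^W-\Psi_j^W\mid\mathcal H_{j-1}]\le R_{j-1}^W(\gamma_j/k+\gamma_j^*).$$
Multiply by $K(\mathbf Y^W)$, sum over $j$, take expectations and average over $W$. The result is
$$1\le\frac1k\sum_j\mathbb E\gamma_jG_j+e^{2k}\,\mathbb E\operatorname{av}_WK(\mathbf Y^W)\sum_{j\in W}\gamma_j^*,\tag{16}$$
where
$$G_j=\operatorname{av}_W\mathbf 1\{j\in W\}K_j^WR_{j-1}^W,\qquad K_j^W=\mathbb E[K(\mathbf Y^W)\mid Y_1,\dots,Y_j].$$
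We could replace $K(\mathbf Y^W)$ by $K_j^W$ because $\gamma_j$ and $R_{j-1}^W$ depend only on the first $j$ steps.

Since $\mu\kappa_j^*\le4(2+A)h_j$ and $\operatorname{Var}_\mu\kappa_j^*\le4h_j$, Lemmas 4.1 and 4.2 bound the second term of (16) by
$$ce^{2k}\big((1+A)CL+\sqrt{Lv}\big).$$

For the first term, consider sets $W,W'$ with $|W\cap W'|=T$. By (15),
$$\mathbb E[R_{j-1}^WR_{j-1}^{W'}\mid\mathbf Y]\le\min\{(1+x)^T,e^{4k}\}.$$
If $j$ is the $t$-th smallest element of $W\cap W'$, then $\mathbb EK_j^WK_j^{W'}=1+\sigma_t^2$. Therefore
$$\sum_j\mathbb EG_j^2\le\mathbb E\,T(1+x)^T+e^{4k}\,\mathbb E\sum_{t=1}^T\sigma_t^2\le6A+e^{4k}(1+A)v .$$
The last step uses (2), the identity $\sum_{t\le T}\binom ts=\binom Ts+\binom T{s+1}$, and the inequality $\mathbb E\binom T{s+1}\le A\,\mathbb E\binom Ts$, which follows from the formula in (1).

Also $\sum_j\mathbb E\gamma_j^2\le4\mathbb EH\le4L$. By Cauchy–Schwarz, the first term of (16) is at most
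$$\frac{2\sqrt{6AL}}k+2e^{2k}\sqrt{(1+A)Lv}\le\frac12+2e^{2k}\sqrt{(1+A)Lv}.$$
Substitution in (16) proves the proposition. ∎

*Proof of the upper bound in Theorem 3.3.* Suppose $\Pr\{U=0\}=e^{-L/2}>0$. Chebyshev's inequality gives $L\ge2\ln(1/v)\ge1$. Put $y=\sqrt{AL}$, so that $1+A\le1+y^2\le e^y$.

Since $C\le v$, either $Lv\ge1$ or $\sqrt{Lv}+CL\le2\sqrt{Lv}$. In both cases Proposition 4.4 gives
$$1\lesssim e^{42y}Lv .$$
If $y\le1$, then $1/v\lesssim L$. If $y>1$, then $A/v\lesssim y^2e^{42y}$, so $\ln(2+A/v)\lesssim y$, and hence $A^{-1}\ln^2(2+A/v)\lesssim L$. Together with $L\ge\ln(1/v)$, this gives $\Phi\lesssim L$. ∎

### 4.5 The probability of zero: examples

A U-statistic of order $m'<m$ is also one of order $m$: average its kernel over the $m'$-element subsets of the arguments. We may therefore lower the order whenever this helps.

The mean of $n$ Bernoulli variables with parameter $1/(1+nv)$ has relative variance $v$. It vanishes with probability $(1+1/(nv))^{-n}\ge e^{-1/v}$. This accounts for the first entry of the minimum defining $\Phi$. The second entry comes from the following construction.

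**Lemma 4.5.** *If $2m/n\le v\le1/2$, there is a bounded kernel with $\theta>0$, $\operatorname{Var}U\le v\theta^2$ and*
$$-\ln\Pr\{U=0\}\lesssim A+A^{-1}\ln^2(2+A/v).$$

*Proof.* Each observation is blue or red with probability $1/2$, and carries an independent label that is uniform on $[0,1)$. Put
$$\lambda=\frac{4e^A}v,\qquad p_r=\binom mr2^{-m},\qquad N_r=\binom nr2^{-r},\qquad t_r=\min\Big\{1,\frac{\lambda p_r}{N_r}\Big\}.$$
Call a set of $r$ observations a *core* if $m/2\le r\le m$, all of them are blue, and the sum of their labels modulo $1$ is less than $t_r$. Let $K=1/t_r$ if the set of all blue arguments is a core of size $r$, and $K=0$ otherwise.

Given the colors, $K$ has mean $\mathbf 1\{r\ge m/2\}$, where $r$ is the number of blue arguments. Thus $\theta=\sum_{r\ge m/2}p_r\ge1/2$.

*The variance.* The conditional mean of $U$ given the colors is a U-statistic with an indicator kernel. Its variance is at most $C\theta(1-\theta)\le v\theta^2/2$.

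The label sums of two distinct nonempty sets are independent. Given the colors, two evaluations are therefore uncorrelated unless their blue parts coincide. If these coincide and have size $r\ge m/2$, the covariance is $1/t_r-1\le N_r/(\lambda p_r)$.

For independent uniform $W,W'$ and random colors, the probability that the blue parts coincide and have size $r$ is
$$\binom nr\left(\frac{\binom mr}{\binom nr}\right)^22^{-r}\,2^{-2(m-r)}\,\mathbb E2^{T'}=\frac{p_r^2}{N_r}\,\mathbb E2^{T'}\le\frac{p_r^2}{N_r}e^A .$$
Here $T'$ is the overlap of two independent uniform $(m-r)$-subsets of an $(n-r)$-set, and we used (2). The expected conditional variance is thus at most
$$\sum_{r\ge m/2}\frac{p_re^A}\lambda=\frac{\theta v}4\le\frac{v\theta^2}2 .$$
Hence $\operatorname{Var}U\le v\theta^2$.

*The probability of zero.* Put $u=(2/m)\max\{0,\ln(4A\lambda)\}$. Let $\nu$ be obtained from $\mu$ by lowering the probability of blue to $e^{-u}/2$. For $S\subset[n]$ let $\pi_S$ be the $\nu^n$-probability that $S$ is a core. Then
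$$\sum_S\pi_S=\sum_{r\ge m/2}N_re^{-ur}t_r\le\lambda e^{-um/2}\le\frac1{4A}.$$
By symmetry, the sets containing a given index carry at most a fraction $m/n$ of this sum. So $\sum_{S'\cap S\ne\emptyset}\pi_{S'}\le1/4$ whenever $|S|\le m$.

We use the Lovász local lemma [1, Lemma 5.1.1] in the following form. Suppose events $E_S$ depend only on the independent variables indexed by $S$, and numbers $x_S\in[0,1)$ satisfy
$$\Pr(E_S)\le x_S\prod_{S'\ne S,\ S'\cap S\ne\emptyset}(1-x_{S'}).$$
Then with probability at least $\prod_S(1-x_S)$ none of the events occurs.

The choice $x_S=2\pi_S$ is admissible, since each product is at least $1/2$. Hence
$$\nu^n\{\text{no core}\}\ge\exp\Big(-4\sum_S\pi_S\Big)\ge e^{-1/A}.$$
If there is no core, then $U=0$. Since $\mu(d\nu/d\mu)^2=1+(1-e^{-u})^2\le e^{u^2}$, inequality (5) gives
$$-\ln\Pr\{U=0\}\le\frac2A+nu^2\le\frac2A+\frac4A\Big(A+\ln16+\ln(2+A/v)\Big)^2 .$$
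This is the stated bound. ∎

*Proof of the lower bound in Theorem 3.3.* It remains to match the second entry of the minimum. If $A\le4\ln(1/v)$, Lemma 4.5 does so directly.

Otherwise apply the lemma with the order $m'=\lceil\sqrt{n\ln(1/v)}\,\rceil\le m$. Then $A'=m'^2/n$ lies between $\ln(1/v)$ and $4\ln(1/v)$, and
$$-\ln\Pr\{U=0\}\lesssim A'+\frac{\ln^2(2+A'/v)}{A'}\lesssim\ln\frac1v .$$
This completes the proof. ∎
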